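# Gradient Integration Can Need Exponentially Many Trust Region Updates to Satisfy Multiple Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe reinforcement learning (RL) agent that starts from an unsafe policy must first recover feasibility. The gradient integration method of Kim et al. (2023) does this by merging the gradients of $K$ constraints in a scale-invariant way, and its main guarantee is that recovery takes finite time. We study how long this time can be. Our main setting has one state, a scalar Gaussian policy with polynomially small initial variance, and smooth, convex, decreasing costs with slack $\zeta$. There we prove the following, where the upper bounds assume a polynomially small trust region: 1) the worst-case slowdown of gradient integration is $\zeta^{-(K+1)/4}$, up to factors depending only on $K$, whereas that of the plain sum of gradients is $O(\sqrt{K/\zeta})$; and 2) every memoryless, symmetric, Lipschitz rule that forms a nonnegative combination of natural gradients from their directions alone has exponent at least $(2+\lfloor\log_2K\rfloor)/4$. A new rank-weighted rule attains this exponent when $K$ is a power of two. A second construction gives an exponential lower bound with affine constraints and a metric arbitrarily close to the identity.

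## 1 Introduction

Trust region-based safe RL methods improve a policy subject to cost constraints (Achiam et al., 2017). When no policy in the trust region is feasible, they need a recovery step. One option, called the *naive approach*, reduces one violated constraint at a time (Xu et al., 2021). Kim et al. (2023) instead solve a quadratic program (QP) containing all constraints, truncated so that large gradients do not dominate small ones. Their Theorem 3.1 states that this *gradient integration method* reaches feasibility in finite time for smooth convex constraints.

That analysis leaves two questions: **1)** how does the recovery time grow with the number of constraints, and **2)** how much could a different scale-invariant rule gain? For a modified method with tabular softmax policies, Kim et al. give an upper bound and argue informally that integration should beat a randomly chosen constraint. Their experiments use Gaussian policies, which that bound does not cover.

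In this paper, we answer both questions on a class of one-state problems with a scalar Gaussian policy, decreasing convex costs and a small initial variance. We measure the *slowdown*: the recovery time divided by the time needed to move the mean to a safe action at fixed variance. Table 1 lists the results.

**Table 1.** Exponent of $1/\zeta$ in the worst-case slowdown on the class defined in Section 2. Upper bounds assume a polynomially small trust region.

| Recovery rule | Exponent |
|---|---|
| Naive approach, fixed order | $K/2$ |
| **Gradient integration** | $(K+1)/4$ |
| Naive approach, random choice | at most $(1+\ln K)/2$ |
| **Best symmetric Lipschitz direction rule** ($K$ a power of two) | $(2+\log_2K)/4$ |
| Sum of unnormalized gradients | at most $1/2$ |

First, gradient integration is exponentially slower in the worst case than the random naive approach. This happens even though the constraints never conflict and their gradients are almost parallel. Second, the exponent can be reduced from linear to logarithmic in $K$, and no further, by symmetric Lipschitz rules that see only gradient directions. No such rule has a recovery time polynomial in both $K$ and $1/\zeta$.

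These bounds come from a loss of policy variance that compounds across constraints. We also show that keeping the metric well conditioned does not remove the exponential behavior of gradient integration in general.

## 2 Background

**Gradient Integration.** Let the constraints be $F_k(\psi)\le d_k$ for $k=1,\dots,K$, and let $H(\psi)$ be the Hessian of the KL divergence. For a slack $\zeta>0$ and a trust region size $\epsilon$, write

$$f_k=F_k-d_k+\zeta,\qquad g_k=\nabla F_k,\qquad r=\sqrt{2\epsilon},\qquad \|x\|_H^2=x^THx,\qquad \|g\|_*^2=g^TH^{-1}g.$$

The update of Kim et al. (2023) is

$$g^*=\operatorname*{argmin}_g\|g\|_H\quad\text{s.t.}\quad g_k^Tg+c_k\le0\ \ \forall k,\qquad c_k=\min(r\|g_k\|_*,\,f_k),\tag{1}$$

$$\psi'=\psi+\beta g^*,\qquad \beta=\min(1,\,r/\|g^*\|_H).$$

The *recovery time* $T$ is the number of updates until $F_k\le d_k$ for all $k$. A constraint is *open* if $f_k>0$. An iterate is *regular* if every open constraint has $f_k\ge r\|g_k\|_*$.

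The finite-time theorem assumes convex constraints with Lipschitz gradients, a positive lower bound on the eigenvalues of $H$, and a point where all $f_k<0$. Some further structure is needed for a time bound: Appendix A.6 gives a problem with a signed cost that meets these four assumptions and has $T=\infty$.

**Scalar Gaussian Problems.** There is one state, and the policy is $\mathcal N(m,\sigma^2)$ with $\psi=(m,\sigma)\in\mathbb R\times(0,1]$. Thus $H=\sigma^{-2}\mathrm{diag}(1,2)$. With discount $\gamma$, per-step costs $(1-\gamma)C_k(a)$ and risk-neutral constraints,

$$F_k(m,\sigma)=\mathbb E[C_k(m+\sigma\xi)],\qquad \xi\sim\mathcal N(0,1).$$

Fix $\zeta\le1/32$ and $L\ge4K\ln(1/\zeta)$. The class $\mathcal G$ consists of the problems in which each $C_k$ is nonnegative and convex, $C_k'$ is $L$-Lipschitz, and

$$-1\le C_k'<0,\qquad C_k(1)\le d_k-2\zeta.$$

These problems meet the four assumptions, because $0\preceq\nabla^2F_k\preceq LI$, $H\succeq I$, and $C_k(m)\le F_k\le C_k(m)+\sigma$. Every run starts at $(0,\sigma_0)$. We set

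$$\bar\sigma=\frac{\zeta^2}{40L^3},\qquad T_0=\frac1{r\sigma_0}.$$

Up to rounding, $T_0$ updates move the mean from $0$ to $1$ at fixed variance. The slowdown is $T/T_0$.

**Direction Rules.** A method is *conic* if each update has $H$-norm at most $r$ and is a nonnegative combination of the vectors $-H^{-1}g_k$ of the open constraints. On $\mathcal G$, the direction of $-H^{-1}g_k$ is given by its angle $\theta_k$, measured in the metric $H$ from the $m$-axis toward decreasing $\sigma$.

A *direction rule* is a conic method whose update at a regular iterate has angle $A(\theta)$. Here $\theta\in[0,1]^n$ lists the angles of the $n$ open constraints in index order, and $A$ is a fixed function with $\min\theta\le A(\theta)\le\max\theta$. The rule is

- *symmetric* if $A$ is invariant under permutations and $A(c\mathbf 1-\theta)=c-A(\theta)$ whenever both sides are defined;
- *$M$-Lipschitz*, for $M\ge1$, if $|A(\theta)-A(\theta')|\le M\|\theta-\theta'\|_\infty$;
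- *duplicate-invariant* if $A(\theta)$ depends only on the set of distinct entries of $\theta$.

Symmetry holds whenever the weights on the unit gradients are computed from their pairwise cosines without regard to labels. Two examples are the average of the unit gradients and Nash bargaining (Navon et al., 2022) in the metric $H$. They solve $\sum_k\sin(A-\theta_k)=0$ and $\sum_k\tan(A-\theta_k)=0$, respectively. Both are monotone and commute with translations, so both are $1$-Lipschitz.

## 3 Main Results

We first determine the exponent of gradient integration, then the best exponent among symmetric Lipschitz direction rules. The last subsection treats uniformly conditioned metrics.

### 3.1 Worst-Case Time of Gradient Integration

Following the natural gradient of one cost reduces $\sigma$ like the square root of the slope of that cost. Gradient integration bisects the two extreme directions, so a single curved cost receives half of the weight, however many other costs are locally affine. If the costs bend one after another, each multiplies $\sigma$ by about $\zeta^{1/4}$. The mean must then cover the remaining distance in steps of size at most $r\sigma$.

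**Theorem 3.1.** *Let $\sigma_0\le\bar\sigma$. There is a problem in $\mathcal G$ on which, for every $r\le1$, gradient integration has*

$$T\ge\tfrac1{16}\,(8\zeta)^{-(K+1)/4}\,T_0.$$

*If $r\le\bar\sigma$, then $T\le8\,(2/\zeta)^{(K+1)/4}\,T_0$ on every problem in $\mathcal G$.*

The same analysis applies to the usual alternatives.

**Theorem 3.2.** *Let $\sigma_0,r\le\bar\sigma$, and let every update have $H$-norm $r$.*

1. *Following the natural gradient of a uniformly random violated constraint, redrawn at each update, gives $\mathbb E[T]\le8(2/\zeta)^{(1+\ln K)/2}T_0$ on every problem in $\mathcal G$.*
2. *Following $-H^{-1}\sum_{k\text{ open}}g_k$ gives $T\le8\sqrt{2K/\zeta}\,T_0$ on every problem in $\mathcal G$.*
3. *Following the open constraint of lowest index has worst-case time on $\mathcal G$ between $\frac1{16}(8\zeta)^{-K/2}T_0$ and $8(2/\zeta)^{K/2}T_0$.*

For example, take $\zeta=1/128$, $L=4K\ln128$ and $\sigma_0=r=\bar\sigma$, so that $T_0=O(K^6)$. On the problem of Theorem 3.1, gradient integration needs at least $2^{K-3}T_0$ updates. The random naive approach needs at most $128K^3T_0$ in expectation, and the plain sum needs at most $128\sqrt K\,T_0$.

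### 3.2 The Limit of Scale-Invariant Integration

A better rule should give little weight to a small group of deviating gradients. However, when half of the open costs are curved and half are affine, a symmetric rule cannot tell the two halves apart. Repeating this situation $\log_2K$ times gives a lower bound.

To match it, sort the open angles as $\theta_{(1)}\ge\dots\ge\theta_{(n)}$ and define the *rank-weighted rule*

$$A(\theta)=\sum_{i=1}^n\Big[W\big(\tfrac in\big)-W\big(\tfrac{i-1}n\big)\Big]\theta_{(i)},\qquad W(x)=\begin{cases}-\frac12\log_2(1-x),&x\le\frac12,\\[2pt] 1+\frac12\log_2x,&x\ge\frac12.\end{cases}\tag{2}$$

Since $W$ increases from $0$ to $1$ and $W(x)+W(1-x)=1$, this rule is symmetric and $1$-Lipschitz.

**Theorem 3.3.** *Let $\sigma_0\le\bar\sigma/M$ and $r\le1$.*

1. *There is one problem in $\mathcal G$ on which every symmetric $M$-Lipschitz direction rule has*
$$T\ge\tfrac1{16}\,(8\zeta)^{-(2+\lfloor\log_2K\rfloor)/4}\,T_0.$$
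2. *If such a rule is also duplicate-invariant, the lower bound of Theorem 3.1 holds for it.*
3. *If $r\le\bar\sigma$, the rule (2) with updates of $H$-norm $r$ has $T\le8(2/\zeta)^{(2+\log_2K)/4}T_0$ on every problem in $\mathcal G$.*

The lower bounds allow arbitrary step lengths within the trust region, so a line search does not avoid them. By the second statement, gradient integration already has the best exponent among symmetric Lipschitz rules that ignore repeated directions. Theorems 3.1–3.3 are proved in Appendices A.1–A.3.

### 3.3 Uniformly Conditioned Metrics

In the problems above, $H$ grows as the variance shrinks. The next construction keeps $H$ close to the identity. The truncation makes the constraints act in sequence, and a slight tilt of the metric at each stage pushes the parameters exponentially far away.

**Theorem 3.4.** *Let $K$ be even, $0<\delta\le1$ and $\zeta=1/8$. There are $K$ affine constraints on $\mathbb R^{K+1}$ with gradient norms in $[1,2]$, a smooth metric with*

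$$(1+16\sqrt\delta)^{-2}I\preceq H(\psi)\preceq(1+16\sqrt\delta)^2I,$$

*and a start within distance $2K^{3/2}$ of a point where all $F_k\le d_k-2\zeta$, such that for every $r\le1/200$ gradient integration has*

$$T\ge\frac{(1+\delta)^{K/2}-1}{20r}.$$

*Up to a constant factor, $H$ is the KL Hessian of a Gaussian policy.*

We complement this with a general upper bound.

**Theorem 3.5.** *Let the $F_k$ be convex on $\mathbb R^d$ with $L$-Lipschitz gradients. Suppose that $RI\preceq H\preceq\kappa RI$ and that $F_k(\psi^*)\le d_k-2\zeta$ for all $k$. Put*

$$T_1=\frac{\sqrt R\,\|\psi_0-\psi^*\|}{r},\qquad \Lambda_k=\ln\Big(1+\frac{f_k(\psi_0)^+}{\zeta}\Big),\qquad \Lambda=\sum_k\Lambda_k.$$

*For all sufficiently small $r$:*

1. *gradient integration has $T\le e^{2\sqrt\kappa\Lambda}\,T_1$;*
2. *if $\kappa=1$, it has $T\le1+\sqrt{2\Lambda}\,T_1$;*
3. *with the truncation removed, so that $c_k=f_k$ in (1), it has $T\le e^{4\sqrt\kappa\max_k\Lambda_k}\,T_1$.*

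Thus the dependence on $K$ is polynomial for $\kappa=1$ and can be exponential for every $\kappa>1$. On the problems of Theorem 3.4, $\max_k\Lambda_k=\ln(1+4K)$, so removing the truncation makes the time polynomial in $K$ and $1/r$. The proofs are in Appendices A.4 and A.5.

## 4 Related Work

**Feasibility Recovery.** The closest work is Kim et al. (2023), whose softmax analysis builds on Xu et al. (2021). Lim and Yoo (2026) report that gradient integration can allocate its recovery weights poorly when the QP is ill conditioned, and they propose an orthogonalized update. Our lower bounds hold with exact gradients and exact QP solutions.

**Variance Collapse.** It is known that natural gradient updates can shrink a Gaussian policy too early. Pajarinen et al. (2019) analyze this for a stateless scalar policy with one quadratic reward, and Abdolmaleki et al. (2018) counter it by decoupling the mean and covariance updates. Theorems 3.1–3.3 use this mechanism. Our contribution is to determine how it compounds across constraints under different integration rules.

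**Gradient Integration.** Common descent directions are central to multi-objective and multi-task learning (Désidéri, 2012; Navon et al., 2022). Quinton and Rey (2024) compare aggregators through structural properties, and Hu et al. (2026) give a general convergence framework. Existing lower bounds concern Pareto stationarity (Sampaio, 2025) or a polynomial dependence on the number of objectives for equal weighting (Kretzu et al., 2025). We know of no earlier exponential lower bound for (1), or superpolynomial one for a class of scale-invariant rules.

**Variable Metrics.** Combettes and Vũ (2013) prove convergence of projection methods when the variation of the metric is controlled. The untruncated QP is a clipped form of the Newton method for inequalities of Robinson (1972). The second part of Theorem 3.5 uses the standard Fejér argument; Gupta et al. (2021) give related path length bounds for one objective.

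## 5 Limitation

The matching upper bounds and the rule (2) are specific to $\mathcal G$, with small $\sigma_0$ and $r$. Theorem 3.3 does not cover rules that use memory, the sizes of violations, the gradients of constraints that are not open, or an entropy term during recovery. None of our results contradicts the softmax bound of Kim et al. (2023). The constructions are worst cases and do not predict behavior on their three-constraint locomotion tasks.

## 6 Conclusion

The recovery time of gradient integration cannot be bounded polynomially in the number of constraints. On the scalar Gaussian class, its exponent is $(K+1)/4$. When $K$ is a power of two, the best exponent among symmetric Lipschitz direction rules is $(2+\log_2K)/4$. In both of our settings, a polynomial bound is recovered by using information that the truncation discards: the sizes of the gradients or of the violations.

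## A Proofs

### A.1 Updates on Scalar Gaussian Problems

We first describe a single update. We then prove the lower bounds of Theorems 3.1–3.3, followed by their upper bounds.

**Assumption.** In Appendices A.1–A.3, the problem is in $\mathcal G$, the method is conic, $\sigma_0\le\bar\sigma$, and $r\le1$.

**Definition.** Let $B=2L/\zeta$. Since $L\ge K$, we have $KB^2\bar\sigma\le1/10$. Put

$$p_k=-\mathbb E[C_k'(m+\sigma\xi)]\in(0,1],\qquad q_k=\mathbb E[C_k''(m+\sigma\xi)]\in[0,L],\qquad h_k=q_k/p_k.$$

Gaussian integration by parts gives $g_k=(-p_k,\sigma q_k)$. Hence

$$-H^{-1}g_k=\sigma^2(p_k,\,-\sigma q_k/2),\qquad \tan\theta_k=\sigma h_k/\sqrt2,\qquad \|g_k\|_*\le2\sigma.$$

For an update with angle $\omega$ and $H$-norm $\ell$, define $\bar h=\sqrt2\tan\omega/\sigma$. Then

$$\Delta m=\sigma\ell\cos\omega,\qquad \sigma'=\sigma\,(1-\bar h\,\Delta m/2).\tag{3}$$

**Lemma A.1.** *Along the run, $m$ is nondecreasing, $\sigma$ is positive and nonincreasing, and each $F_k$ is nonincreasing. If $k$ is open, then $m<1$, $p_k\ge\zeta/2$, $h_k\le B$ and $\theta_k\le B\sigma_0$.*

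*Proof.* Suppose $m\ge0$ and $0<\sigma\le\sigma_0$. We have $f_k(1,\sigma)\le\sigma-\zeta\le-\zeta/2$. If $f_k(m,\sigma)>0$, then $m<1$, and convexity gives $p_k\ge p_k(1-m)\ge\zeta/2$. The bounds on $h_k$ and $\theta_k$ follow.

A conic update therefore has $0\le\bar h\le B$. By (3), $m'\ge m$ and $0<\sigma'\le\sigma$, which continues the induction. Finally, $F_k$ is decreasing in $m$ and nondecreasing in $\sigma$. ∎

**Lemma A.2.** *Before time $T$, gradient integration is a direction rule with $A(\theta)=(\max\theta+\min\theta)/2$, and its updates have $H$-norm $r$.*

*Proof.* Let $u_k=-H^{-1}g_k/\|g_k\|_*$. The constraints of (1) read

$$\langle u_k,g\rangle_H\ge\min(r,\,f_k/\|g_k\|_*).$$

All $\theta_k$ lie in $[0,\pi/2)$, so all $\langle u_k,u_j\rangle_H$ are positive and the QP is feasible. Some $k$ has $f_k>\zeta\ge r\|g_k\|_*$, so $\|g^*\|_H\ge r$.

The KKT conditions give $g^*=\sum_k\lambda_ku_k$ with $\lambda\ge0$. Thus $\langle u_k,g^*\rangle_H>0$ for every $k$. Constraints that are not open are therefore inactive, have $\lambda_k=0$, and can be deleted.

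At a regular iterate, the remaining right-hand sides all equal $r$. The shortest feasible vector at angle $\omega$ has length $r/\min_k\cos(\omega-\theta_k)$. This is smallest at the midpoint of the extreme angles. ∎

### A.2 Proof of the Lower Bounds in Theorems 3.1–3.3

**Lemma A.3.** *Let $G_1,\dots,G_J$ be disjoint nonempty subsets of $\{1,\dots,K\}$. There is a problem in $\mathcal G$ with the following property. Consider an $M$-Lipschitz direction rule, let $\sigma_0\le\bar\sigma/M$, and let $s_1,\dots,s_J\in[\frac12,1]$. Suppose that, for every $j$ and $\vartheta\in[0,1]$, the rule returns at least $s_j\vartheta$ when the open constraints are $G_j$ at angle $\vartheta$ and $G_{j+1},\dots,G_J$ at angle $0$. Then*

$$T\ge\tfrac1{16}(8\zeta)^{-\sum_js_j/2}\,T_0.$$

*Proof.* **Costs.** Let $w=1/(4J)$ and $b=w^{-1}\ln(1/(8\zeta))$. Then $5\le b\le L$ and $bw\ge1$. Let $I_j=[(2j-2)w,(2j-1)w]$. Let $\eta_j$ equal $b$ on $I_j\cup[1,\infty)$ and $0$ elsewhere. For $k\in G_j$, define

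$$v_j(a)=\exp\Big(-\int_{-\infty}^a\eta_j\Big),\qquad C_k(a)=\int_a^\infty v_j.$$

Then $C_k\ge0$, $C_k'=-v_j\in[-1,0)$ and $C_k''=\eta_jv_j\in[0,L]$ almost everywhere. Moreover, $v_j\ge8\zeta$ on $(-\infty,1]$, with equality between $I_j$ and $1$.

For $k\in G_j$ with $j<J$, set $d_k=C_k(z_j)+\zeta$, where $z_j=(2j-\frac12)w\le\frac12$. For $k\in G_J$, set $d_k=C_k(3/4)$. In both cases $C_k(1)\le d_k-2\zeta$. Give any unused index one of these costs and the threshold $C_k(0)+1$, so that it is never open. The problem is in $\mathcal G$, and the group $G_J$ is violated as long as $m<3/4$.

**Open constraints.** Suppose $m\in I_j$. We use $C_k(m)\le F_k\le C_k(m)+\sigma$ and $\sigma_0\le\zeta w$. For $k\in G_i$,

$$f_k\ge4\zeta w\ge r\|g_k\|_*\quad(i\ge j),\qquad f_k\le\sigma-4\zeta w<0\quad(i<j).$$

So the iterate is regular, and its open set is $G_j\cup\dots\cup G_J$.

**Angles.** The *core* of $I_j$ consists of its points at distance at least $y=w/b\ge b^{-2}$ from both endpoints. Let $m$ be in this core and let $k\in G_i$. Then $\eta_i$ is constant on $(m-y,m+y)$.

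We have $h_k=\mathbb E[\eta_iv_i]/\mathbb E[v_i]$, with both functions evaluated at $m+\sigma\xi$. Also $|\ln v_i(m+\sigma\xi)-\ln v_i(m)|\le b\sigma|\xi|\le|\xi|$. Therefore

$$|h_k-\eta_i(m)|\le b\,\frac{\mathbb E[e^{|\xi|}\mathbf 1_{\sigma|\xi|\ge y}]}{\mathbb E[e^{-|\xi|}]}\le\frac{b\sigma}{y}\cdot e\cdot\mathbb E\big[|\xi|e^{|\xi|}\big]\le11b^3\sigma_0\le\frac1M.$$

Here Jensen's inequality gives $\mathbb E[e^{-|\xi|}]\ge e^{-1}$, and Cauchy–Schwarz gives $\mathbb E[|\xi|e^{|\xi|}]\le\sqrt2e$.

Put $\vartheta=\arctan(\sigma b/\sqrt2)$. The angles in $G_j$ are within $\sigma/(\sqrt2M)$ of $\vartheta$, and the other open angles are within the same distance of $0$. The Lipschitz property gives $\omega\ge s_j\vartheta-\sigma/\sqrt2$. Using $\arctan x\ge x-x^3/3$,

$$\bar h\ge\sqrt2\,\omega/\sigma\ge s_jb\,(1-\sigma^2b^2/6)-1\ge s_jb-2>0.$$

**Time.** We may assume $T<\infty$. Each update moves $m$ by at most $\sigma_0\le w/b$. The updates that start in the core of $I_j$ therefore move $m$ by at least $w-3w/b$ in total. Their contribution to $\sum\bar h\,\Delta m$ is at least

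$$(s_jb-2)(w-3w/b)\ge s_jbw-5w.$$

All other contributions are nonnegative, and $5wJ=5/4$. By (3), once $m\ge1/2$,

$$\sigma\le\sigma_0\,e^{5/8}(8\zeta)^{\sum_js_j/2}\le2\sigma_0(8\zeta)^{\sum_js_j/2}.$$

The first such iterate has $m\le5/8$. The mean must advance by at least $1/8$ more, in steps of at most $r\sigma$. This proves the bound. ∎

We now choose the groups. A symmetric rule returns $\vartheta/2$ when equally many angles are at $\vartheta$ and at $0$, because the reflection $x\mapsto\vartheta-x$ only permutes this input. If the rule is also duplicate-invariant, the same holds for any positive multiplicities. Every direction rule returns $\vartheta$ when $\vartheta$ is the only open angle.

- **Theorems 3.1 and 3.3(2).** Take $G_j=\{j\}$ for $j\le K$. Then $s_j=1/2$ for $j<K$ and $s_K=1$, so $\sum_js_j/2=(K+1)/4$. By Lemma A.2, this covers gradient integration with $M=1$.
- **Theorem 3.2(3).** Take the same groups. The fixed-order rule is $1$-Lipschitz and has $s_j=1$ for all $j$.
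- **Theorem 3.3(1).** Let $N=\lfloor\log_2K\rfloor$. Take $N$ groups of sizes $2^{N-1},\dots,2,1$, followed by one more singleton. Then $s_j=1/2$ for $j\le N$ and $s_{N+1}=1$, so $\sum_js_j/2=(N+2)/4$. ∎

### A.3 Proof of the Upper Bounds in Theorems 3.1–3.3

Here $r\le\bar\sigma$ and every update has $H$-norm $r$. Sums over $t$ run over $t<T$. By Lemma A.1, $\sum_t\Delta m_t\le2$ and $\Delta m_t\ge\sigma_tr/2$.

Let $X=\sum_t\bar h_t\Delta m_t$. The numbers $x_t=\bar h_t\Delta m_t/2$ satisfy $x_t\le B\sigma_0/2$ and $\sum_tx_t^2\le B^2\sigma_0/2\le0.05$. Since $1-x\ge e^{-x-x^2}$ on $[0,\frac12]$, equation (3) gives $\sigma_t\ge\sigma_0e^{-X/2-0.05}$. Hence

$$T\le4e^{0.05}e^{X/2}\,T_0.\tag{4}$$

As $X\le2B$, the time $T$ is bounded by a deterministic constant. It remains to bound $X$ sharply.

**Lemma A.4.** *Let $S$ be a nonempty set of constraints that are open at time $t$. With $P_S=\sum_{k\in S}p_k$ and $Q_S=\sum_{k\in S}q_k$,*

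$$\frac{Q_S(\psi_t)}{P_S(\psi_t)}\,\Delta m_t\le\ln\frac{P_S(\psi_t)}{P_S(\psi_{t+1})}+\frac{\Delta m_t}{10K}.\tag{5}$$

*Consequently, for each $k$,*

$$\sum_{t:\,k\text{ open}}h_k(\psi_t)\,\Delta m_t\le\ln(2/\zeta)+0.3/K.\tag{6}$$

*Proof.* We have $\partial_mp_k=-q_k$, $|\partial_mq_k|=|\mathbb E[C_k''\xi]|/\sigma\le L/\sigma$, and $|\partial_\sigma p_k|\le L$. Changing first $m$ and then $\sigma$ gives

$$p_k(\psi_{t+1})\le p_k(\psi_t)-q_k(\psi_t)\Delta m_t+\tfrac L2(r+B\sigma_0)\Delta m_t.$$

Sum over $S$, divide by $P_S(\psi_t)\ge|S|\zeta/2$, and use $\ln x\le x-1$. The error coefficient is at most $\frac B2(r+B\sigma_0)\le B^2\bar\sigma\le1/(10K)$. This proves (5).

For (6), the times at which $k$ is open form an initial interval. The last term of the sum is at most $B\sigma_0\le0.1/K$. The other terms telescope by (5), with $\zeta/2\le p_k\le1$ at both ends. ∎

**Definition.** Let $V$ be concave and nondecreasing on $\{0,\dots,K\}$, with $V(0)=0$ and $V(1)=1$. A probability vector $(\alpha_1,\dots,\alpha_n)$ is *$V$-admissible* if

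$$\alpha_1+\dots+\alpha_j\le V(n)-V(n-j)\qquad(1\le j\le n).$$

**Lemma A.5.** *Let $S_0\supseteq S_1\supseteq\cdots$, where $S_t$ is a nonempty set of constraints open at time $t$. Sort the values $h_k(\psi_t)$, $k\in S_t$, as $h_{(1)}\ge h_{(2)}\ge\cdots$. If each $\alpha^t$ is $V$-admissible of length $|S_t|$, then*

$$\sum_t\Delta m_t\sum_i\alpha_i^t\,h_{(i)}\le V(K)\ln(2/\zeta)+0.3.$$

*Proof.* Relabel the constraints so that $S_t=\{1,\dots,n_t\}$ for every $t$. The increments $\nu_k=V(k)-V(k-1)$ are nonincreasing. Any $j$ members of $\{1,\dots,n\}$ therefore have total $\nu$-weight at least $V(n)-V(n-j)$. For each $x\ge0$, admissibility gives

$$\sum_i\alpha_i^t\,\mathbf 1_{h_{(i)}>x}\le\sum_{k\in S_t}\nu_k\,\mathbf 1_{h_k>x}.$$

Integrate over $x$, multiply by $\Delta m_t$, and sum over $t$. Then apply (6), using $\sum_k\nu_k=V(K)\le K$. ∎

**Lemma A.6.** *Suppose that at every regular iterate $\omega\le\sum_i\alpha_i\theta_{(i)}$, where the sum is over the sorted open angles and $\alpha$ is $V$-admissible. Then $T\le8(2/\zeta)^{V(K)/2}T_0$.*

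*Proof.* The tangent is increasing and convex, so $\bar h\le\sum_i\alpha_ih_{(i)}$ at regular iterates. Lemma A.5, applied to these times, bounds their contribution to $X$.

Suppose constraint $k$ first violates regularity at time $t$, and is open at a time $t'\ge t$. Monotonicity in $\sigma$ and convexity in $m$ give

$$2\sigma_0>f_k(\psi_t)\ge f_k(m_t,\sigma_{t'})\ge f_k(\psi_{t'})+p_k(\psi_{t'})(m_{t'}-m_t)\ge\tfrac\zeta2(m_{t'}-m_t).$$

Thus all irregular updates together move $m$ by at most $K(4\sigma_0/\zeta+\sigma_0)\le3KB\sigma_0$. They contribute at most $3KB^2\sigma_0\le0.3$ to $X$. Hence $X\le V(K)\ln(2/\zeta)+0.6$, and (4) finishes the proof. ∎

We apply these lemmas to each rule. The formulas for $V(n)$ below are for $n\ge1$.

**Gradient integration.** Take $V(n)=(n+1)/2$. By Lemma A.2, the $j$ largest angles have total weight $1/2$ for $j<n$ and $1$ for $j=n$. These weights are admissible, which completes Theorem 3.1.

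**Rank-weighted rule.** Take $V(n)=1+\frac12\log_2n$. For $j<n$ and $x=j/n$, admissibility means $W(x)\le-\frac12\log_2(1-x)$. This is an equality for $x\le\frac12$, and for $x\ge\frac12$ it is equivalent to $x(1-x)\le\frac14$. The case $j=n$ holds because $V(n)\ge1$. This completes Theorem 3.3.

**Fixed order.** Since $\omega\le\theta_{(1)}$, take $V(n)=n$ and $\alpha_1=1$. This completes Theorem 3.2(3).

**Plain sum.** Let $S_t$ be the open set. Then $\bar h_t=Q_{S_t}/P_{S_t}$ and $P_{S_{t+1}}(\psi_{t+1})\le P_{S_t}(\psi_{t+1})$. Telescoping (5) as in the proof of (6) gives $X\le\ln(2K/\zeta)+0.3$. With (4), this proves Theorem 3.2(2).

**Random choice.** Let $S_t$ be the set of violated constraints; these sets are nested by Lemma A.1. Let $\hat h_t$ be the average of $h_k$ over $S_t$. Uniform weights are admissible for $V(n)=\sum_{i\le n}1/i$. By Lemma A.5, on every sample path,

$$\sum_t\hat h_t\,\Delta m_t\le V(K)\ln(2/\zeta)+0.3.$$

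If constraint $k$ is drawn, then $x_t\le h_k\sigma_tr/2\le B\sigma_0/2$. Using $e^x\le1+x+x^2$ on $[0,1]$,

$$\mathbb E[e^{x_t}\mid\text{past}]\le e^{y_t},\qquad y_t:=(1+B\sigma_0/2)\,\hat h_t\,\sigma_tr/2.$$

The process $\exp\sum_{s<t}(x_s-y_s)$, stopped at the bounded time $T$, is therefore a supermartingale.

Since $\Delta m_t\ge\sigma_tr\cos(B\sigma_0)$, we have $y_t\le(1+B\sigma_0)\hat h_t\Delta m_t/2$. Also $B\sigma_0\sum_t\hat h_t\Delta m_t\le2B^2\sigma_0\le0.2$. Thus $2\sum_ty_t\le V(K)\ln(2/\zeta)+0.5$ on every path, and

$$\mathbb E[e^{X/2}]\le e^{0.25}(2/\zeta)^{V(K)/2}.$$

With (4) and $V(K)\le1+\ln K$, this proves Theorem 3.2(1). ∎

### A.4 Proof of Theorem 3.4

Symbols introduced in this subsection are local to it.

**Definition.** Let $n=K/2$ and $\psi=(y,x)\in\mathbb R^n\times\mathbb R^{n+1}$. Let $e_i$ denote the standard basis vectors, and use the convention $0^0=1$. Put

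$$a_i=(1+\delta)^i,\qquad w_k=\sum_{i=k+1}^{n+1}(1-\delta)^{i-k-1}e_i.$$

The constraints are given by

$$f_k=y_k,\qquad f_{n+k}=x_k/a_k-y_k-\tfrac14\qquad(1\le k\le n).$$

The start is $y_k^0=k$ and $x_i^0=(1+\delta)(1-\delta)^{i-1}$. A telescoping sum gives

$$x_i^0+2\delta\sum_{k<i}a_kw_{k,i}=a_i.\tag{7}$$

At $y=-\frac18\mathbf 1$ and $x=0$, every $f_k$ equals $-\zeta$. The squared distance from this point to the start is at most $\frac{81}{64}n^3+4(n+1)\le4K^3$.

Choose a smooth unimodal function $\chi$ supported in $[\frac14,\frac12]$, with $0\le\chi\le16$ and $\int\chi=2$. Its total variation is at most $32$, so its Riemann sums of mesh at most $r$ lie within $32r$ of $2$. Define

$$\chi_k=\chi(y_n-n+k),\qquad S=I-\delta\sum_{k=1}^n\chi_kw_ke_k^T,\qquad H=\mathrm{diag}\big(I,\,(SS^T)^{-1}\big).$$

At most one $\chi_k$ is nonzero at any point, and $\|w_k\|^2\le1/\delta$. So $N=I-S$ satisfies $N^2=0$ and $\|N\|\le16\sqrt\delta$. Since $S^{-1}=I+N$, the stated bounds on $H$ follow.

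To realize this metric, take the Gaussian policy with mean $(y,x,\nu(y_n))$ and covariance $c\cdot\mathrm{diag}(I_{n-1},2,SS^T,1)$. The covariance depends only on $y_n$. Its variation adds a bounded smooth term $\iota(y_n)$, independent of $c$, to the $(y_n,y_n)$ entry of the KL Hessian and changes no other entry. Choose $c>0$ small and $\nu'=\sqrt{1/2-c\,\iota}$. The KL Hessian is then $H/c$, and the constraints are expectations of affine functions of the action.

For $k\le n$, write

$$\tau_k=\min(r,y_k),\qquad s_k=-f_{n+k},\qquad u_k=(\tau_k-s_k)^+.$$

Let $\Gamma_k$ be the sum of $\beta\chi_ku_k$ over the updates made so far.

**Lemma A.7.** *At every iterate before $T$, the solution of (1) is*

$$g_y^*=-(\tau_1,\dots,\tau_n),\qquad g_x^*=-\sum_{k=1}^na_ku_k\,(e_k-\delta\chi_kw_k).\tag{8}$$

*Proof.* Suppose that all earlier updates had this form. Three facts then hold at the current iterate.

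1. We have $y_k\ge0$ and $s_k\ge0$. The second inequality holds at the start, and (1) preserves $f\le0$ for an affine constraint.
2. We have $y_k=y_n-n+k$ whenever the right-hand side is at least $r$. In that case both coordinates have decreased by $\beta r$ in every earlier update.
3. We have $x_i\le\frac98a_i$. While $\chi_k\ne0$, the coordinate $y_k$ decreases by $\beta r\ge\beta u_k$, so $\Gamma_k\le2+32r\le\frac94$. Now use $x_i\le x_i^0+\delta\sum_{k<i}a_k\Gamma_kw_{k,i}$ and (7).

Thus $c_k=\tau_k$ and $c_{n+k}=-s_k$. The vector (8) makes the first $n$ constraints of (1) tight. Constraint $n+k$ requires $g_{x,k}^*/a_k+\tau_k\le s_k$.

Let $j$ be the index with $\chi_j\ne0$, or let $j=n$ if there is none. For $k\le j$, we have $g_{x,k}^*=-a_ku_k$. So the requirement holds, with equality when $u_k>0$.

For $j<k\le n$, facts 2 and 3 give $y_k\ge\frac54$ and $s_k\ge\frac38$. Hence $u_k=0$, and (7) gives $g_{x,k}^*/a_k\le8r$. The requirement holds because $9r\le\frac38$.

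Finally, $SS^Te_k=e_k-\delta\chi_kw_k$ for $k\le j$. So (8) can be written as

$$g^*=-\sum_{k=1}^n(\tau_k+a_k^2u_k)\,H^{-1}g_k-\sum_{k\le j}a_k^2u_k\,H^{-1}g_{n+k}.$$

The multipliers are nonnegative and are supported on tight constraints. These are the KKT conditions. ∎

*Proof of Theorem 3.4.* Assume $T<\infty$. Since $y_n\le1/8$ at time $T$, the run crosses the support of every $\chi_k$. We show by induction on $k$ that the final value of $\Gamma_k$ is at least $7/4$.

By (8), each update decreases $s_k$ by at least $\beta(\tau_k-u_k)\ge0$. Consider the first iterate with $y_n-n+k<1/2$. At this iterate $y_k<1/2$, and all $\Gamma_j$ with $j<k$ have reached their final values.

If $u_k$ had been zero at all earlier iterates, the induction hypothesis and (7) would give $x_k\ge\frac78a_k$. Then $s_k<\frac12+\frac14-\frac78<0$, which is impossible. So $u_k$ was positive earlier, and hence $s_k<r$ now.

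All later terms $\beta(\tau_k-u_k)$ therefore sum to at most $r$. Since $\tau_k=r$ while $\chi_k\ne0$,

$$\Gamma_k\ge\sum_t\beta r\chi_k-16r\ge2-48r\ge\tfrac74.$$

By (7) and (8), the coordinate $x_{n+1}$ increases by at least

$$\tfrac78\,(a_{n+1}-x_{n+1}^0)\ge\tfrac78\big((1+\delta)^n-1\big).$$

Each update has Euclidean length at most $17r$, and $7/(8\cdot17)>1/20$. ∎

### A.5 Proof of Theorem 3.5

**Definition.** Assume $T>0$, and put

$$D=\|\psi_0-\psi^*\|,\qquad D_t=D+\frac{tr}{\sqrt R},\qquad b_t=\frac r{\sqrt{\kappa R}\,D_t},\qquad \bar D=De^{4\sqrt\kappa\Lambda},\qquad E=\frac{Lr^2}{2R}.$$

Then $\|\psi_t-\psi^*\|\le D_t$, so $\|\psi^*-\psi_t\|_H\le r/b_t$. Also

$$b_t=\frac{D_{t+1}-D_t}{\sqrt\kappa\,D_t}\ge\frac1{\sqrt\kappa}\ln\frac{D_{t+1}}{D_t}.\tag{9}$$

Take $r$ small enough that $r\le\sqrt RD/2$ and $KE/\zeta\le r/(4\sqrt{\kappa R}\,\bar D)$. Then $b_t\le1/2$ and $E\le\zeta$. Moreover, $KE/\zeta\le b_t/4$ whenever $D_t\le\bar D$. For affine constraints, only the first condition on $r$ is needed.

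*Proof of part 1.* Let $\phi_k=f_k^++\zeta$ and $\mu=\max_kc_k^+/\phi_k\le1$. Convexity gives

$$g_k^T(\psi^*-\psi_t)\le-(f_k+\zeta).\tag{10}$$

So $\mu(\psi^*-\psi_t)$ is feasible for (1). For $f_k\ge0$, this follows from the definition of $\mu$. For $f_k<0$, it follows from $c_k=f_k$ and $\mu\le1$.

We claim that $\beta\mu\ge b_t$. If $\beta<1$, this follows from $\|g^*\|_H\le\mu r/b_t$. If $\beta=1$, take $k$ with $f_k>\zeta$. By (10), $r\|g_k\|_*\ge b_t\phi_k$. Also $f_k\ge\phi_k/2\ge b_t\phi_k$. Hence $\mu\ge b_t$.

Smoothness gives $f_k'\le f_k-\beta c_k+E$, and therefore $\phi_k'\le\phi_k-\beta c_k^++E$. The potential $\Phi=\sum_k\ln(\phi_k/\zeta)$ is nonnegative and starts at $\Lambda$. While $D_t\le\bar D$,

$$\Phi_{t+1}\le\Phi_t-\beta\mu+KE/\zeta\le\Phi_t-\beta\mu/2\le\Phi_t-b_t/2.\tag{11}$$

By (9) and induction, $D_t\le De^{2\sqrt\kappa\Lambda}\le\bar D$ for all $t\le T$. The bound on $T$ follows.

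*Proof of part 2.* Now $H=RI$. Since $g^*$ is the minimum-norm point of a convex set containing $\mu(\psi^*-\psi_t)$, we have $\langle g^*,\mu(\psi^*-\psi_t)\rangle_H\ge\|g^*\|_H^2$. Using $\beta\mu\le1$,

$$\|\psi_{t+1}-\psi^*\|_H^2\le\|\psi_t-\psi^*\|_H^2-\frac{\|\beta g^*\|_H^2}{\beta\mu}.$$

An update shorter than $r$ has $\beta=1$ and $c_k=f_k$ for all $k$, since a truncated constraint would force $\|g^*\|_H\ge r$. Such an update gives $f_k'\le E\le\zeta$, so it is the last one.

Over the first $T-1$ updates, we therefore have $\sum1/(\beta\mu)\le T_1^2$. By (11), $\sum\beta\mu\le2\Lambda$. Cauchy–Schwarz gives $(T-1)^2\le2\Lambda T_1^2$.

*Proof of part 3.* With $c_k=f_k$, inequality (10) shows that $\psi^*-\psi_t$ is feasible for the QP. Hence $\beta\ge b_t$. Let $\phi=\max_kf_k^++\zeta$. Before time $T$, we have $\max_kf_k\ge\phi/2$, and smoothness gives $f_k'\le(1-\beta)f_k+E$.

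While $D_t\le\bar D$, the nonnegative potential $\ln(\phi/\zeta)$ therefore decreases by at least $\beta/2-E/\zeta\ge b_t/4$. It starts at $\max_k\Lambda_k$. By (9) and induction, $D_t\le De^{4\sqrt\kappa\max_k\Lambda_k}$ for all $t\le T$. ∎

### A.6 A Problem Without Recovery

Use the scalar Gaussian policy with the signed per-step cost $(1-\gamma)(1-a)$. Impose the mean-std constraint of Kim et al. (2023) at a risk-averse level, with threshold $1/2$. The cost return has mean $1-m$ and standard deviation proportional to $\sigma$. Hence

$$F(m,\sigma)=1-m+c\sigma$$

for a constant $c>0$. This function is affine, $H\succeq I$ on $\mathbb R\times(0,1]$, and strictly feasible points exist.

Every update is a positive multiple of $(1,-c/2)$, so $m+2\sigma/c$ is conserved. For $r\le1$, we have $|\Delta\sigma|\le\sigma/\sqrt2$, so $\sigma$ stays positive. Starting from $m=0$ and $\sigma_0\le\min(1,c/4)$, the run has $m<1/2$ and $F>1/2$ forever.

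The argument of Kim et al. (2023, Lemma A.1) uses a minimum of $\|g_k\|_*$ over a set that need not be compact. Here the infimum is zero. The structure of $\mathcal G$, or the upper bound on $H$ in Theorem 3.5, rules out this failure to recover.
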